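# The Tradeoff Between Secret Key Length and Variance for $n$-Dimensional Randomized Binary Responses from Distributed Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

When the $n$ bits of a sensitive response are held by $n$ different sources, each source can randomize its own bit. Vinterbo showed that the response distribution can then be estimated from $m$ respondents with squared error about $c/m$, where $c\sim(2n^2/\alpha^2)^n$ if the entire response is to be $\alpha$-differentially private. We determine how far $c$ can be lowered when the sources share, for each respondent, a fresh key that takes at most $R$ values and is hidden from the collector. Our lower bounds concern the large-sample minimax error and allow public coins, interaction and arbitrary estimators.

Without a key, Vinterbo's value is exactly optimal for all $n$ and $\alpha$. For fixed $\alpha$ and growing $n$, one secret bit lowers the optimum to $(1+o(1))(2+\sqrt3)^n/(e^\alpha-1)^2$, which a simple randomizer attains. For every $R\ge2$ we determine the optimum within a factor $2^{o(n)}$. This yields a threshold $\theta^*$ with $0.562<\theta^*<0.568$. Keys of $\theta n$ bits achieve the order $2^n$ of unrestricted local privacy if $\theta>\theta^*$, and miss it by an exponential factor if $\theta<\theta^*$.

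## 1 Introduction

Randomized response (Warner 1965) protects a respondent by making the reported answer depend only weakly on the true one. When a response consists of several bits, the simplest approach is to randomize each bit separately. Vinterbo (2018) gave an exact analysis of this approach and pointed out that it works even when no single party holds the entire response.

As an example, suppose that $n$ registries each know one bit about every member of a population. A collector wants the joint distribution $\pi$ of these bits. Privacy requires that the reports about a person change the odds between any two possible responses by at most a factor $e^\alpha$. If the registries flip their bits independently with a common probability, each can spend only $\alpha/n$ of this budget. With $m$ respondents, Vinterbo's unbiased estimator has expected squared error $(c-\pi^T\pi)/m$, where

$$
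c=\left(\frac{e^{2\alpha/n}+1}{(e^{\alpha/n}-1)^2}\right)^n. \tag{1}
$$

For fixed $\alpha$ this grows like $(2n^2/\alpha^2)^n$. A party holding the entire response could achieve order $2^n$.

Now suppose that the registries can consult a common coin that the collector cannot see. With a small probability the coin tells all of them to answer truthfully, and otherwise it tells all of them to answer at random. This simulates ordinary randomized response on $2^n$ categories, for which $c$ has order $4^n$. A very short secret therefore closes much of the gap.

This raises three questions. Can the sources improve on (1) by public coordination alone? What is the best use of one secret bit? How long must the secret be before the sources do as well, up to a constant, as a single party? We answer the first exactly, the second with the sharp asymptotic constant, and the third to first order in $n$.

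### 1.1 Contributions in Detail

We consider protocols in which the sources share, for each respondent, a fresh secret key with at most $R$ values. Private coins, public coins and public interaction are free. Privacy is required against anyone who sees all messages but not the key.

We define a constant $c^*(n,R)$ such that the minimax squared error is asymptotic to $(c^*(n,R)-2^{-n})/m$ as $m\to\infty$ (Proposition 3.1). Asymptotic statements in $n$ are for fixed $\alpha>0$. Our contributions are

- a proof that $c^*(n,1)$ equals (1) for all $n$ and $\alpha$ (Theorem 4.1),
- the formula $c^*(n,2)=(1+o(1))(2+\sqrt3)^n/(e^\alpha-1)^2$ (Theorem 4.2), with a simple randomizer that attains it (Section 4.3),
- lower and upper bounds on $c^*(n,R)$ that agree within a factor $2^{o(n)}$, uniformly in $R\ge2$ (Theorem 4.6), and
- a formula for the critical key rate $\theta^*$ above which $c^*$ has order $2^n$ (Corollary 4.7).

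The general lower bound rests on a dimension-free Fourier inequality for bounded sums of $R$ nonnegative product functions (Lemma 4.4). All upper bounds are attained by one-round randomizers with unbiased estimators.

The limit on the key applies to each respondent separately. If only the entropy of the key is limited, to $h$ bits with $1\le h\le n$, the answer is different and has order $n2^n/h$ (Proposition 4.8).

## 2 Related Work

Bourke (1982) described independent randomization of several questions by Kronecker products. Vinterbo (2018) derived (1) and observed that these randomizers are optimal for $n=1$, by a theorem of Kairouz et al. (Kairouz, Bonawitz, and Ramage 2016). For $n>1$, Vinterbo's lower bound applies only within the family that flips all bits independently with one probability.

When one party holds the entire response, the optimal order $2^n$ for fixed $\alpha$ is known (Duchi, Jordan, and Wainwright 2013; Ye and Barg 2018). It can be attained by reporting a noisy random parity (Acharya and Sun 2019). Cormode et al. (Cormode, Kulkarni, and Srivastava 2018) estimate low-order marginals by, among other methods, sampling a set of attributes and randomizing their joint value. Our one-bit randomizer has this form. What is new is the sampling rule for the full distribution and its optimality among all protocols with a one-bit key.

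The closest work on distributed bits is by Kairouz et al. (Kairouz, Oh, and Viswanath 2014). They use the fact that transcript probabilities are rank-one tensors to show that independent randomized response is optimal when every party has a prescribed privacy level. Amorino and Gloter (2023) give minimax rates under componentwise privacy constraints. Neither model has a shared secret. Theorem 4.1 also differs from these results in that only the total budget is prescribed, so a protocol may divide it unevenly, randomly and adaptively. Girgis et al. (2020) limit the entropy available to a single randomizing party. We leave private randomness free and limit only the shared secret.

Our reduction to Fisher information is standard (Gill and Levit 1995; Barnes, Chen, and Özgür 2020). Lemma 4.4 follows the hypercontractive pattern of a two-point inequality and induction on the dimension (Bonami 1970; O'Donnell 2014). Kirshner and Samorodnitsky (2019) showed that Hamming spheres are nearly extremal for noise stability and spectral projections among sets of a given size, and our use of spheres follows theirs. In the terms used here, that setting concerns sums of point indicators. Protocols require sums of arbitrary, overlapping product functions.

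## 3 Keyed Randomizing Mechanisms

### 3.1 Bit Strings, Parities and Product Functions

Let $\mathbb B=\{0,1\}$ and $[n]=\{1,\dots,n\}$, let $\oplus$ denote exclusive or, and let $H$ denote entropy in bits. For $S\subseteq[n]$ put $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, and write $\chi_i$ for $\chi_{\{i\}}$. For $f:\mathbb B^n\to\mathbb R$ and $t>0$ define

$$
\hat f(S)=2^{-n}\sum_x f(x)\chi_S(x),\qquad
W_j(f)=\sum_{|S|=j}\hat f(S)^2,\qquad
\|f\|_{(t)}^2=\sum_j t^jW_j(f).
$$

Both $W_j^{1/2}$ and $\|\cdot\|_{(t)}$ satisfy the triangle inequality. The symbols $\hat\pi$ and $\hat\vartheta$ always denote estimators.

A *product function* has the form $\prod_i f_i(x_i)$ with nonnegative factors. It can be written as $f=\mu\prod_i(1+\rho_i\chi_i)$, where $\mu\ge0$ is its mean and $|\rho_i|\le1$. Then

$$
\max f=\mu\prod_i(1+|\rho_i|),\qquad \|f\|_{(t)}^2=\mu^2\prod_i(1+t\rho_i^2). \tag{2}
$$

A function has *rank at most $R$* if it is a sum of $R$ product functions. A *subcube* is a subset of $\mathbb B^n$ obtained by fixing some coordinates. Its indicator is a product function.

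### 3.2 Randomizers and Their Variance Constants

**Definition 3.1.** In an *$R$-keyed randomizer* $M$, source $i$ holds bit $x_i$ and has independent private coins. A public coin $\omega$ and a key $K\in[R]$ are drawn from a joint distribution that does not depend on $x$. Every source sees both. The sources then send public messages, with the next speaker determined by $\omega$ and the earlier messages. The output $y$ consists of $\omega$ and all messages, and takes finitely many values.

Write $C_{y,x}=P(y=M(x))$. The randomizer is *$\alpha$-private* if $C_{y,x}\le e^\alpha C_{y,x'}$ for all $y,x,x'$.

Given $\omega$ and $K$, a transcript occurs exactly when each source's private coins are consistent with it. These events are independent, and each involves one input bit. Hence every row $x\mapsto C_{y,x}$ has rank at most $R$. This remains true if the collector also sends messages.

Let $\mathcal Q(n,R)$ be the set of functions $q$ of rank at most $R$ with mean $1$ and $\max q\le e^\alpha\min q$. Since $\min q\le1$, these functions satisfy

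$$
\max q\le e^\alpha,\qquad \max q-\min q\le e^\alpha-1. \tag{3}
$$

**Definition 3.2.** A *design* is a finitely supported distribution on $\mathcal Q(n,R)$. Its *variance constant* is

$$
c=2^{-n}\sum_{S\subseteq[n]}\frac1{\lambda_S},\qquad\text{where }\lambda_S=\operatorname E\,\hat q(S)^2 .
$$

We let $c^*(n,R)$ be the infimum of $c$ over all designs.

Every $\alpha$-private $R$-keyed randomizer has a design. With probability $\bar C_y=2^{-n}\sum_xC_{y,x}$, it selects $q_y(x)=C_{y,x}/\bar C_y$.

Conversely, every design gives a randomizer. Draw $q$ publicly, draw $u\in\mathbb B^n$ with probability $2^{-n}q(u)$, and report $\tilde x=x\oplus u$. The distribution of $u$ is a mixture of at most $R$ product distributions. The key selects the component, and each source draws its own $u_i$. This *additive randomizer* is $\alpha$-private, takes one round, and has the same values $\lambda_S$ as the design.

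A *survey* applies $\alpha$-private $R$-keyed randomizers, with fresh keys and coins, to $m$ independent samples from $\pi$. Each randomizer may be chosen as a function of the earlier outputs.

**Proposition 3.1.** Fix $n$, $R$ and $\alpha$.

a. For every design with $c<\infty$, the additive randomizer has an unbiased estimator with $\operatorname E\|\hat\pi-\pi\|_2^2=(c-\pi^T\pi)/m$ for all $\pi$ and $m$.

b. With the infimum taken over all surveys and all estimators,
$$
\lim_{m\to\infty}\ m\,\inf\,\sup_\pi\operatorname E\|\hat\pi-\pi\|_2^2=c^*(n,R)-2^{-n}.
$$

Thus $c$ has the same meaning as in Vinterbo (2018). In particular, the loss in effective sample size is again $(c-s)/(1-s)$ for $s=\pi^T\pi<1$. Every nonnegative function has rank at most $2^n$, so $R=2^n$ corresponds to unrestricted local privacy.

## 4 Optimal Keyed Randomizers

### 4.1 No Key and a One-Bit Key

Without a secret, neither public coins nor interaction improve on independent flipping.

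**Theorem 4.1.** For all $n\ge1$ and $\alpha>0$,
$$
c^*(n,1)=\left(\frac{e^{2\alpha/n}+1}{(e^{\alpha/n}-1)^2}\right)^n .
$$

With one secret bit, the growth becomes exponential, and its base does not depend on $\alpha$.

**Theorem 4.2.** For all $n\ge1$ and $\alpha>0$,
$$
c^*(n,2)\le\left(\frac{(2+\sqrt3)^{n/2}}{e^\alpha-1}+2^{n/2}\right)^2 .
$$
For fixed $\alpha$ and $n\to\infty$,
$$
c^*(n,2)=(1+o(1))\,\frac{(2+\sqrt3)^n}{(e^\alpha-1)^2}.
$$

The base equals $(1+\sqrt3)^2/2$. The number $3$ enters as the largest $t$ for which $1+t\rho^2\le(1+\rho)^2$ throughout $[0,1]$, which compares the two expressions in (2).

### 4.2 Keys of Any Length

For longer keys, the number $3$ is replaced by a family of constants.

**Definition 4.1.** For $1\le\gamma\le2$ let

$$
t_\gamma=\min_{0\le p\le1/2}\frac{4-(a-b)^2}{(a+b)^2},\qquad\text{where } a=(1-p)^{\gamma/2},\quad b=p^{\gamma/2}. \tag{4}
$$

Further, let

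$$
B(n,R)=\max_{1\le\gamma\le2}\ R^{-\gamma}\left(\frac{(1+\sqrt{t_\gamma})^2}{2}\right)^n,
\qquad
\theta^*=\max_{1\le\gamma\le2}\ \frac2\gamma\log_2\frac{1+\sqrt{t_\gamma}}2 .
$$

**Proposition 4.3.** The function $t_\gamma$ is continuous, and $2\le t_\gamma\le\min\{3,2^\gamma\}$. The minimum in (4) is attained at $p=1/2$ when $\gamma=1$, and at $p=0$ when $\gamma=2$. Also, $0.562<\theta^*<0.568$.

The following lemma limits what one output can reveal about long parities.

**Lemma 4.4.** If $f:\mathbb B^n\to[0,1]$ has rank at most $R$, then for every $\gamma\in[1,2]$,
$$
\sum_S t_\gamma^{|S|}\hat f(S)^2\le R^\gamma .
$$

In particular, $W_j(f)\le R^\gamma t_\gamma^{-j}$ for every $\gamma$. The best of these bounds is nearly attained in the range we need.

**Lemma 4.5.** There is a sequence $\delta_n\to0$ with the following property. For all integers $R\ge2$ and $j$ with $\log_2R\le j\le3n/4$, there are $\gamma\in[1,2]$ and a union $A\subseteq\mathbb B^n$ of at most $R-1$ disjoint subcubes such that
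$$
W_j(1_A)\ge2^{-\delta_nn}R^\gamma t_\gamma^{-j}.
$$

These two lemmas give our main result.

**Theorem 4.6.** For all $n$, $R$ and $\alpha>0$,
$$
c^*(n,R)\ge e^{-2\alpha}\max\{2^n,\,B(n,R)\}.
$$
For fixed $\alpha$ and $n\to\infty$, uniformly in $R\ge2$,
$$
c^*(n,R)\le O(2^n)+2^{o(n)}B(n,R).
$$

**Corollary 4.7.** Fix $\alpha>0$, and let $R_n\ge2$ satisfy $n^{-1}\log_2R_n\to\theta$. Then
$$
\lim_{n\to\infty}\frac{\log_2c^*(n,R_n)}n=\max\Big\{1,\ \max_{1\le\gamma\le2}\big(2\log_2(1+\sqrt{t_\gamma})-1-\gamma\theta\big)\Big\}.
$$
If $\theta>\theta^*$, then $c^*(n,R_n)=\Theta(2^n)$. If $\theta<\theta^*$, then $c^*(n,R_n)\ge2^{(1+\theta^*-\theta-o(1))n}$.

At $\theta=0$ the limit is $\log_2(2+\sqrt3)$. Hence $o(n)$ secret bits give the same exponential rate as a single one.

### 4.3 A Simple Algorithm

The randomizer behind Theorem 4.2 treats each respondent as follows.

1. Publicly choose a set $F$ of sources, including each independently with probability $\beta=4/(3+\sqrt3)\approx0.845$.
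2. Set the secret bit to $1$ with probability $\eta(F)=(e^\alpha-1)/(e^\alpha-1+2^{|F|})$.
3. If the secret bit is $1$, the sources in $F$ report their true bits. Otherwise they report independent fair bits.

Sources outside $F$ stay silent. This is equivalent to having them report fair bits.

For nonempty $S$ we have $\lambda_S=\operatorname E[\eta(F)^2\,1_{S\subseteq F}]$. Given reports $(F_l,\tilde x_l)$ for $l=1,\dots,m$, the collector sets $\hat\vartheta_\emptyset=1$ and computes

$$
\hat\vartheta_S=\frac1{m\lambda_S}\sum_{l:\,S\subseteq F_l}\eta(F_l)\chi_S(\tilde x_l)\quad(S\ne\emptyset),\qquad
\hat\pi=2^{-n}\sum_S\hat\vartheta_S\chi_S .
$$

### 4.4 Privacy and Key Considerations

The gains from a key depend on its secrecy. A source that discloses the key to the collector can expose the bits of other sources. Independent flipping needs no such trust.

Our constructions use nonuniform keys, but a uniform key $K_0\in[R]$ is enough. The first source draws $K$ from the required distribution and publishes $K+K_0\bmod R$. The other sources recover $K$. The extra message is independent of $x$, $K$ and everything else the collector sees.

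Vinterbo also considers privacy only between inputs that differ in at most $k\le n$ bits. Theorem 4.1 extends to that setting, with $\alpha/k$ in place of $\alpha/n$. Indeed, the $k$ largest absolute single-bit log likelihood ratios of a rank-one row then sum to at most $\alpha$. A keyless randomizer is therefore $(n\alpha/k)$-private. Independent flipping attains the resulting bound and meets the original requirement.

Finally, we may limit the entropy of the key rather than its number of values. This permits long keys for a small fraction of the respondents.

**Proposition 4.8.** Let $1\le h\le n$. The infimum $c_h$ of the variance constants of $\alpha$-private keyed randomizers with $H(K\mid\omega)\le h$ satisfies
$$
\frac{n2^n}{4e^\alpha(h+2\alpha)}\le c_h\le\coth^2(\alpha/2)\,\frac{n2^n}h .
$$

Under this accounting the penalty for short keys is at most linear in $n$. Reaching order $2^n$ still takes a linear number of secret bits per respondent.

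## 5 Case Studies

### 5.1 The Unrelated Question Device with a Common Spinner

In the unrelated question method (Greenberg et al. 1969), a hidden device decides whether the sensitive question or an innocuous one is answered. Let the innocuous answer be a fair coin flip. Using the device separately for every bit gives a keyless randomizer. Using it once for all bits gives the $k$-RR mechanism (Kairouz, Bonawitz, and Ramage 2016) on $2^n$ categories. This is the algorithm of Section 4.3 with $F=[n]$, and it has

$$
c=2^{-n}\left(1+(2^n-1)\Big(1+\frac{2^n}{e^\alpha-1}\Big)^2\right)\sim\frac{4^n}{(e^\alpha-1)^2}.
$$

Omitting about $15\%$ of the sources at random therefore improves the variance by a factor asymptotic to $(4/(2+\sqrt3))^n$. By Theorem 4.2, no other use of one secret bit improves on this asymptotically.

### 5.2 Random Parities: a Randomizer Comparison

The design $q=1+\tanh(\alpha/2)\chi_T$, with $T$ a uniformly random nonempty set, reports one noisy parity. This function has rank at most $2^{|T|}$, so $n$ key bits suffice. The variance constant is

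$$
c=2^{-n}\left(1+(2^n-1)^2\coth^2(\alpha/2)\right).
$$

The table evaluates the closed forms above at $\alpha=1$.

| Randomizer | Key bits | $c$ for $n=10$ | $c$ for $n=20$ |
|---|---|---|---|
| Independent flipping | $0$ | $1.07\cdot10^{23}$ | $1.18\cdot10^{58}$ |
| $k$-RR | $1$ | $3.56\cdot10^{5}$ | $3.72\cdot10^{11}$ |
| Section 4.3 (upper bound) | $1$ | $2.06\cdot10^{5}$ | $9.37\cdot10^{10}$ |
| Random parity | $n$ | $4.79\cdot10^{3}$ | $4.91\cdot10^{6}$ |

Almost all parities involve about $n/2$ sources, which might suggest that about $n/2$ key bits suffice for order $2^n$. Corollary 4.7 shows that they do not. Longer parities are exponentially rare, but with such a key they are hard enough to estimate that they dominate the variance.

## 6 Conclusion

Independent bit flipping is exactly optimal, in large-sample minimax squared error, for distributed sources that share no secret. At a fixed privacy level, one secret bit per respondent lowers the variance constant from order $(2n^2/\alpha^2)^n$ to order $(2+\sqrt3)^n$. Any further reduction of the exponential rate requires a key of linear length, and the unrestricted rate is reached at $\theta^*n$ bits.

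Our bounds for general keys leave a factor $2^{o(n)}$ undetermined. We also leave open how long a key is needed to match the leading constant of unrestricted local privacy.

## References

Acharya, Jayadev, and Ziteng Sun. 2019. "Communication Complexity in Locally Private Distribution Estimation and Heavy Hitters." arXiv:1905.11888.

Amorino, Chiara, and Arnaud Gloter. 2023. "Minimax Rate for Multivariate Data Under Componentwise Local Differential Privacy Constraints." arXiv:2305.10416.

Barnes, Leighton Pate, Wei-Ning Chen, and Ayfer Özgür. 2020. "Fisher Information Under Local Differential Privacy." *IEEE Journal on Selected Areas in Information Theory* 1 (3).

Bonami, Aline. 1970. "Étude des coefficients de Fourier des fonctions de $L^p(G)$." *Annales de l'Institut Fourier* 20 (2): 335–402.

Bourke, Patrick D. 1982. "Randomized Response Multivariate Designs for Categorical Data." *Communications in Statistics - Theory and Methods* 11 (25): 2889–2901.

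Cormode, Graham, Tejas Kulkarni, and Divesh Srivastava. 2018. "Marginal Release Under Local Differential Privacy." In *Proceedings of SIGMOD*. arXiv:1711.02952.

Duchi, John C., Michael I. Jordan, and Martin J. Wainwright. 2013. "Local Privacy and Minimax Bounds: Sharp Rates for Probability Estimation." arXiv:1305.6000.

Gill, Richard D., and Boris Y. Levit. 1995. "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound." *Bernoulli* 1: 59–79.

Girgis, Antonious M., Deepesh Data, Kamalika Chaudhuri, Christina Fragouli, and Suhas Diggavi. 2020. "Successive Refinement of Privacy." arXiv:2005.11651.

Greenberg, Bernard G., Abdel-Latif A. Abul-Ela, Walt R. Simmons, and Daniel G. Horvitz. 1969. "The Unrelated Question Randomized Response Model: Theoretical Framework." *Journal of the American Statistical Association* 64 (326): 520–39.

Kairouz, Peter, Keith Bonawitz, and Daniel Ramage. 2016. "Discrete Distribution Estimation Under Local Privacy." In *Proceedings of ICML*. arXiv:1602.07387.

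Kairouz, Peter, Sewoong Oh, and Pramod Viswanath. 2014. "Differentially Private Multi-party Computation: Optimality of Non-Interactive Randomized Response." arXiv:1407.1546.

Kirshner, Naomi, and Alex Samorodnitsky. 2019. "A Moment Ratio Bound for Polynomials and Some Extremal Properties of Krawchouk Polynomials and Hamming Spheres." arXiv:1909.11929.

O'Donnell, Ryan. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Vinterbo, Staal A. 2018. "A Simple Algorithm for Estimating Distribution Parameters from $n$-Dimensional Randomized Binary Responses." In *Information Security (ISC 2018)*. arXiv:1803.03981.

Warner, Stanley L. 1965. "Randomized Response: A Survey Technique for Eliminating Evasive Answer Bias." *Journal of the American Statistical Association* 60 (309): 63–69.

Ye, Min, and Alexander Barg. 2018. "Optimal Schemes for Discrete Distribution Estimation Under Locally Differential Privacy." *IEEE Transactions on Information Theory* 64 (8).

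## A Proofs

The lower bounds on variance constants share one step.

### Observation 1:

For any design and any weights $w_S\ge0$, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_S\sqrt{w_S}\Big)^2\le\Big(\sum_S\lambda_S^{-1}\Big)\Big(\sum_Sw_S\lambda_S\Big).
$$

Hence $\sum_Sw_S\lambda_S\le D$ implies

$$
c\ge\frac{2^{-n}}D\Big(\sum_S\sqrt{w_S}\Big)^2 .
$$

If $\sum_Sw_S\hat q(S)^2\le D$ for all $q\in\mathcal Q(n,R)$, this bound holds for $c^*(n,R)$. For $w_S=t^{|S|}$, its right side is $D^{-1}\big((1+\sqrt t)^2/2\big)^n$.

### Proof of Proposition 3.1:

*Part a.* For one respondent let $Z_S=\hat q(S)\chi_S(\tilde x)/\lambda_S$. Since $\operatorname E[\chi_S(\tilde x)\mid q,x]=\hat q(S)\chi_S(x)$,

$$
\operatorname E[Z_S\mid x]=\chi_S(x),\qquad \operatorname E[Z_S^2\mid x]=\lambda_S^{-1}.
$$

The vector $2^{-n}\sum_SZ_S\chi_S$ therefore has expectation $\pi$. By Parseval's identity its expected squared norm is $c$. Averaging $m$ independent copies proves the claim.

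*Part b.* The upper bound follows from part a and $\pi^T\pi\ge2^{-n}$. For the lower bound, fix $0<\delta<1$ and put

$$
\pi_\vartheta=2^{-n}\Big(1+\sum_{S\ne\emptyset}\vartheta_S\chi_S\Big).
$$

Draw the $\vartheta_S$ independently from the cosine-squared density on $[-\delta2^{-n},\delta2^{-n}]$. This density vanishes at the endpoints and has a finite Fisher information $J$ that does not depend on $m$.

An output $y$ of a randomizer has probability

$$
\bar C_y\Big(1+\sum_{S\ne\emptyset}\vartheta_S\hat q_y(S)\Big)\ge(1-\delta)\bar C_y,
$$

because $|\hat q_y(S)|\le1$. The Fisher information of the output about $\vartheta_S$ is thus at most $\lambda_S/(1-\delta)$.

By the chain rule, the information in the whole survey, averaged over the prior, is at most $m\bar\lambda_S/(1-\delta)$. Here $\bar\lambda_S$ is the average of $\lambda_S$ over the respondent index and the preceding outputs. There are finitely many histories, so $\bar\lambda$ itself comes from a design.

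The van Trees inequality (Gill and Levit 1995) bounds the Bayes squared error of any estimator of a scalar parameter below by $1/(\bar I+J)$, where $\bar I$ is the prior average of the Fisher information. Its regularity conditions hold because the output probabilities are positive polynomials in $\vartheta$. Apply it to $\hat\vartheta_S=\sum_x\hat\pi(x)\chi_S(x)$, conditionally on the other parameters. Jensen's inequality and Parseval's identity give

$$
m\operatorname E\|\hat\pi-\pi_\vartheta\|_2^2\ge(1-\delta)\,2^{-n}\sum_{S\ne\emptyset}\frac1{\bar\lambda_S+J/m}.
$$

Let $\lambda^0$ come from independent flipping, so that every $\lambda^0_S$ is positive. The mixture $\lambda'=(1-\delta)\bar\lambda+\delta\lambda^0$ comes from a design. For all sufficiently large $m$, whatever the survey, $\lambda'_S\ge(1-\delta)(\bar\lambda_S+J/m)$. Since $\lambda'_\emptyset=1$, the right side above is at least $(1-\delta)^2(c^*(n,R)-2^{-n})$. Let $\delta\to0$. $\square$

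### Proof of Theorem 4.1:

Every $q\in\mathcal Q(n,1)$ has the form $\prod_i(1+\rho_i\chi_i)$ with $|\rho_i|=\tanh(\epsilon_i/2)$ and $\sum_i\epsilon_i\le\alpha$. Put

$$
\epsilon_0=\alpha/n,\qquad \rho=\tanh(\epsilon_0/2),\qquad z=\rho^2,\qquad t=z^{-2}.
$$

Taking all $\rho_i=\rho$ gives $\lambda_S=z^{|S|}$ and $c=((1+1/z)/2)^n$, which is the stated value. By Observation 1 it remains to prove $\|q\|_{(t)}^2\le(1+1/z)^n$ for every $q$.

Let $G(\epsilon)=\ln(1+t\tanh^2(\epsilon/2))$. By (2), the required inequality is $\sum_iG(\epsilon_i)\le nG(\epsilon_0)$. Since $G'(\epsilon_0)>0$, it suffices to show that $G$ lies below its tangent at $\epsilon_0$ on $[0,\infty)$.

With $v=\tanh(\epsilon/2)$ we have $G'=tv(1-v^2)/(1+tv^2)$, and $G''$ has the sign of $1-(t+3)v^2-tv^4$. This expression decreases in $v$ and is negative at $v=\rho$. So $G$ is first convex and then concave, and $\epsilon_0$ lies in the concave part. The tangent dominates $G$ on that part. It also dominates $G$ on the convex part if it does so at $0$, that is, if $\epsilon_0G'(\epsilon_0)\le G(\epsilon_0)$.

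Expanding $\epsilon_0=2\operatorname{artanh}\rho$ gives

$$
\epsilon_0G'(\epsilon_0)=\frac{2(1-z)}{1+z}\sum_{k\ge0}\frac{z^k}{2k+1}\le\frac{2(1-2z/3)}{1+z}\le\frac{49}{48}\cdot\frac2{1+2z}.
$$

The last step uses $(1-2z/3)(1+2z)=1+z+(z-4z^2)/3\le1+z+1/48$. On the other hand, $z<1$ and $\operatorname{artanh}v\ge v+v^3/3$ give

$$
G(\epsilon_0)=2\operatorname{artanh}\frac1{1+2z}\ge\frac{28}{27}\cdot\frac2{1+2z}.
$$

Since $28/27>49/48$, the claim follows. $\square$

### Proof of Theorem 4.2:

*Upper bound.* The algorithm of Section 4.3 is the additive randomizer for

$$
q_F(u)=1-\eta(F)+\eta(F)2^{|F|}\,1[u_i=0\text{ for all }i\in F].
$$

This function has mean $1$, rank at most $2$ and $\max q_F\le e^\alpha\min q_F$. For nonempty $S$ we have $\hat q_F(S)=\eta(F)1_{S\subseteq F}$. If $S\subseteq F$, then

$$
\eta(F)\ge\frac{2^{-|F|}}{(e^\alpha-1)^{-1}+2^{-|S|}}.
$$

Moreover,

$$
\operatorname E\big[4^{-|F|}1_{S\subseteq F}\big]=(\beta/4)^{|S|}(1-3\beta/4)^{n-|S|}=\frac1{v_S},
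\qquad v_S=(3+\sqrt3)^{|S|}(1+\sqrt3)^{n-|S|}.
$$

Consequently,

$$
\lambda_S^{-1/2}\le\frac{\sqrt{v_S}}{e^\alpha-1}+2^{-|S|}\sqrt{v_S},
$$

and this also holds for $S=\emptyset$. Now $\sum_Sv_S=(4+2\sqrt3)^n$ and $\sum_S4^{-|S|}v_S=((7+5\sqrt3)/4)^n\le4^n$. Minkowski's inequality gives the stated bound.

*Lower bound.* Consider the seminorm given by $\|f\|_+^2=\sum_{j\ge n/2}3^jW_j(f)$. We show that, uniformly over $q\in\mathcal Q(n,2)$,

$$
\|q\|_+\le e^\alpha-1+o(1). \tag{5}
$$

Write $q=f+g$ with

$$
f=\mu\prod_i(1+\phi_i\chi_i),\qquad g=(1-\mu)\prod_i(1+\psi_i\chi_i),\qquad \mu\ge\tfrac12 .
$$

Since $v\le\log_2(1+v)$ on $[0,1]$, (2) and (3) give $\sum_i|\phi_i|\le\log_2(2e^\alpha)$. Hence

$$
\|f\|_+^2\le2^{-n/2}\|f\|_{(6)}^2\le2^{-n/2}\exp\Big(6\sum_i\phi_i^2\Big)=o(1).
$$

If $\sum_i\psi_i^2\le n/20$, the same calculation gives $\|g\|_+=o(1)$, because $6/20<(\ln2)/2$. Then (5) holds.

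Otherwise at least $n/25$ coordinates have $|\psi_i|\ge1/10$. Among them, let $I$ consist of the $\lfloor\sqrt n\rfloor$ coordinates with the smallest $|\phi_i|$. Then $\sum_{i\in I}|\phi_i|=O(n^{-1/2})$. Choose $x$ to maximize every factor of $g$, and obtain $x'$ by flipping the bits in $I$. As $f$ and $g$ are at most $e^\alpha$,

$$
g(x')\le(9/11)^{|I|}g(x)=o(1),\qquad f(x')-f(x)=o(1).
$$

By (3), it follows that $\max g=q(x)-q(x')+o(1)\le e^\alpha-1+o(1)$. Also, (2) and $1+3\psi_i^2\le(1+|\psi_i|)^2$ give $\|g\|_+\le\|g\|_{(3)}\le\max g$. This proves (5).

Apply Observation 1 with $w_S=3^{|S|}$ for $|S|\ge n/2$ and $w_S=0$ otherwise. Since $\sqrt3/(1+\sqrt3)>1/2$, the law of large numbers gives $\sum_S\sqrt{w_S}=(1-o(1))(1+\sqrt3)^n$. The lower bound follows. $\square$

### Proof of Proposition 4.3:

The quotient in (4) is continuous on the compact set $[1,2]\times[0,1/2]$, so $t_\gamma$ is continuous. The choices $p=0$ and $p=1/2$ give the values $3$ and $2^\gamma$. The quotient also equals

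$$
1+\frac{4-2(a^2+b^2)}{(a+b)^2},
$$

which is at least $2$ because $a^2+b^2\le1$. So $p=1/2$ is a minimizer when $\gamma=1$. When $\gamma=2$ the quotient is $4-(1-2p)^2$, which is smallest at $p=0$.

The function $v\mapsto\log_2((1+2^v)/2)$ is convex and vanishes at $0$, so its ratio to $v$ increases. Using $\gamma\ge\log_2t_\gamma$ and $t_\gamma\le3$, we obtain

$$
\theta^*\le\frac{\log_2((1+\sqrt3)/2)}{\log_2\sqrt3}<0.568 .
$$

The two-point inequality (Bonami 1970) states that for $a,b\ge0$ and $1\le\nu\le2$,

$$
\Big(\frac{a+b}2\Big)^2+(\nu-1)\Big(\frac{a-b}2\Big)^2\le\Big(\frac{a^\nu+b^\nu}2\Big)^{2/\nu}.
$$

For $\nu=2/\gamma$ and $a,b$ as in (4), the right side is $2^{-\gamma}$. Thus $t_\gamma=2^\gamma$ whenever $2^\gamma(2/\gamma-1)\ge1$. This holds at $\gamma=1.46$, so

$$
\theta^*\ge\frac1{0.73}\log_2\frac{1+2^{0.73}}2>0.562 . \qquad\square
$$

### Proof of Lemma 4.4:

Write $t=t_\gamma$ and $\|\cdot\|=\|\cdot\|_{(t)}$. A nonnegative function of one bit with maximum $1$ is a convex combination of the constant $1$ and a point indicator. Hence every product function is its maximum times a convex combination of subcube indicators. Each of the $R$ summands of $f$ has maximum at most $1$. It therefore suffices to prove the following claim.

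*If $f\le1$ is a nonnegative combination of subcube indicators whose coefficients sum to $V$, then $\|f\|^2\le V^\gamma$.*

We use induction on $n$. If $n=0$, then $f=V\le1$ and $V^2\le V^\gamma$.

For $n>0$, sort the subcubes according to whether their last coordinate is fixed to $0$, fixed to $1$, or free. Dropping that coordinate gives functions $f_0,f_1,f_*$ on $\mathbb B^{n-1}$, with coefficient sums $V_0,V_1,V_*$ that add to $V$. The two restrictions of $f$ are $g_0=f_0+f_*$ and $g_1=f_1+f_*$. All of $g_0,g_1,f_0,f_1$ are at most $1$, so the induction hypothesis applies to them.

By the definition of the norm and the parallelogram law,

$$
\|f\|^2=\Big\|\frac{g_0+g_1}2\Big\|^2+t\Big\|\frac{g_0-g_1}2\Big\|^2
=\frac{\|g_0\|^2+\|g_1\|^2}2+\frac{t-1}4\|f_0-f_1\|^2 .
$$

The free part $f_*$ has cancelled from the last term. The triangle inequality and the induction hypothesis give

$$
\|f\|^2\le\frac{(V_0+V_*)^\gamma+(V_1+V_*)^\gamma}2+\frac{t-1}4\big(V_0^{\gamma/2}+V_1^{\gamma/2}\big)^2 .
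$$

Put $U=V_0+V_1$. Convexity of $v^\gamma$ implies $(V_i+V_*)^\gamma-V_i^\gamma\le V^\gamma-U^\gamma$ for $i=0,1$. Write $V_0,V_1$ as $(1-p)U,\,pU$ in some order, with $p\le1/2$. With $a,b$ as in (4),

$$
\|f\|^2\le V^\gamma-U^\gamma+U^\gamma\,\frac{(a-b)^2+t(a+b)^2}4\le V^\gamma ,
$$

where the last step is the definition of $t_\gamma$. $\square$

### Observation 2:

Let $A$ be a union of at most $N$ disjoint subcubes. We use two operations on $A$.

1. *Thinning.* For an integer $L\ge1$, divide the subcubes into $L$ groups of at most $\lceil N/L\rceil$ each. By the triangle inequality, the union $A'$ of some group has $W_j(1_{A'})\ge L^{-2}W_j(1_A)$.

2. *Raising the level.* If $j<n$, some union $A'$ of at most $N$ disjoint subcubes has
$$
W_{j+1}(1_{A'})\ge\frac{n-j}{4n}W_j(1_A).
$$
To see this, let $1_{A'}=1_A\cdot(1\pm\chi_i)/2$, with a uniformly random coordinate $i$ and sign. For $i\notin S$, the coefficient of $1_{A'}$ at $S\cup\{i\}$ is $(\hat1_A(S\cup\{i\})\pm\hat1_A(S))/2$. Its mean square over the sign is at least $\hat1_A(S)^2/4$. Each $S$ of size $j$ avoids $i$ with probability $(n-j)/n$, so the bound holds on average.

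### Proof of Lemma 4.5:

Put $r=\log_2R$. All estimates below are uniform in $j$ and $R$. We may assume that $n$ is large, since a single point has positive weight on every level.

*Choice of parameters.* Call $(\gamma,p)$ optimal if $p$ attains the minimum in (4). The optimal pairs form a compact set. For such a pair let

$$
z=1-\frac{(a-b)^2}4=\frac{t_\gamma(a+b)^2}4\in[3/4,1].
$$

The ratio $H(p)/z$ is continuous. By Proposition 4.3 the pairs $(1,1/2)$ and $(2,0)$ are optimal, and the ratio there is $1$ and $0$, respectively.

Consider the set of $\gamma$ that have an optimal pair with ratio at most $r/j$, and the set of $\gamma$ that have one with ratio at least $r/j$. Both sets are closed and nonempty, and they cover $[1,2]$. They therefore intersect. Fix $\gamma$ in the intersection and put $t=t_\gamma$.

We obtain optimal pairs $(\gamma,p_1)$ and $(\gamma,p_2)$, possibly equal, with associated values $a_k,b_k,z_k$. We also obtain real numbers $j_1,j_2\ge0$ with

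$$
j_1+j_2=j,\qquad \sum_kj_kH(p_k)/z_k=r .
$$

Let $n_k=\lfloor j_k/z_k\rfloor$. Since $n_1+n_2\le4j/3\le n$, we can choose disjoint blocks of $n_1$ and $n_2$ coordinates. They satisfy

$$
j-2\le\sum_kn_kz_k\le j,\qquad r-2\le\sum_kn_kH(p_k)\le r. \tag{6}
$$

*A signed product.* Let $g(x)=\prod_ig_i(x_i)$. In block $k$ set $g_i(0)=a_k$ and $g_i(1)=-b_k$, and outside the blocks set $g_i=1$. In block $k$, the two Fourier coefficients of $g_i$ are $(a_k-b_k)/2$ and $(a_k+b_k)/2$. Hence

$$
t^lW_l(g)=P(X=l),
$$

where $X$ is the sum of independent $\mathrm{Bin}(n_1,z_1)$ and $\mathrm{Bin}(n_2,z_2)$ variables.

By (6) and Markov's inequality, $P(X\le j)\ge1/(j+1)$. By Hoeffding's inequality, $P(X<j-n^{2/3})\le e^{-\Omega(n^{1/3})}$. So some integer $l\in[j-n^{2/3},j]$ has

$$
t^lW_l(g)\ge n^{-2}. \tag{7}
$$

*Passing to spheres.* For $d=(d_1,d_2)$, let $A_d$ be the set of strings with exactly $d_k$ ones in block $k$. It is a union of $N_d=\binom{n_1}{d_1}\binom{n_2}{d_2}$ disjoint subcubes. Let $P_d$ be the probability that independent $\mathrm{Bin}(n_k,p_k)$ variables equal $d_1$ and $d_2$. On $A_d$ the function $g$ is constant, with $g^2=(P_d/N_d)^\gamma$. Lemma 4.4 applied to $1_{A_d}$ gives

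$$
t^lW_l(g1_{A_d})\le P_d^\gamma\le P_d .
$$

Call $d$ typical if $|d_k-n_kp_k|\le n^{2/3}$ for both $k$. Every other $d$ has $P_d\le e^{-\Omega(n^{1/3})}$ by Hoeffding's inequality. There are at most $(n+1)^2$ values of $d$. By (7) and the triangle inequality, some typical $d$ therefore has $t^lW_l(g1_{A_d})\ge n^{-7}$. Since $P_d\le1$ and $l\le j$,

$$
W_l(1_{A_d})\ge n^{-7}N_d^\gamma\,t^{-j}.
$$

For typical $d$ we have $\log_2\binom{n_k}{d_k}=n_kH(p_k)+o(n)$. This is immediate if $n_k\le n^{5/6}$. Otherwise it follows from Stirling's formula and the uniform continuity of $H$. By (6), $\log_2N_d=r+o(n)$.

*Adjusting the size and level.* Thin $A_d$ with $L=\lceil N_d/(R-1)\rceil=2^{o(n)}$, leaving at most $R-1$ subcubes. Then raise the level from $l$ to $j$. This takes at most $n^{2/3}$ steps, each losing a factor of at most $16$ because $j\le3n/4$. The total loss is $2^{o(n)}$. $\square$

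### Proof of Theorem 4.6:

*Lower bound.* For $q\in\mathcal Q(n,R)$, the function $e^{-\alpha}q$ takes values in $[0,1]$ by (3). Lemma 4.4 gives $\|q\|_{(t_\gamma)}^2\le e^{2\alpha}R^\gamma$, and Parseval's identity gives $\|q\|_{(1)}^2\le e^{2\alpha}$. Apply Observation 1 to each.

*Upper bound.* Put $r=\log_2R$ and $j_0=\lfloor3n/4\rfloor$. The definition of $\theta^*$ and $\gamma\ge1$ imply

$$
B(n,R)\le2^{(1+\theta^*)n-r}\ \text{ if }r\ge\theta^*n,\qquad
B(n,R)\ge2^{(1+\theta^*)n-r}\ \text{ if }r\le\theta^*n. \tag{8}
$$

Since $\theta^*<3/4$, the value $B(n,2^{j_0})$ is exponentially smaller than $2^n$. As $c^*(n,R)$ is nonincreasing in $R$, it suffices to treat $r\le j_0$.

For each integer $j$ with $r\le j\le j_0$, take $A_j$ from Lemma 4.5. For $j>j_0$, obtain $A_j$ from $A_{j-1}$ by raising the level. Put $U_j=\binom nj^2/W_j(1_{A_j})$. We claim that

$$
2^{-n}U_j\le2^{o(n)}B(n,R)\qquad\text{for } r\le j\le n. \tag{9}
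$$

For $j\le j_0$ this follows from Lemma 4.5 and $\binom njt^{j/2}\le(1+\sqrt t)^n$. For $j_0\le j<n$, Observation 2 gives

$$
\frac{U_{j+1}}{U_j}\le\frac{4n(n-j)}{(j+1)^2}.
$$

This ratio is at most $\frac{16}9(1+4/n)$, and it is less than $1$ once $j\ge5n/6$. Hence $U_j\le O((4/3)^{n/6})\,U_{j_0}$ for all $j\ge j_0$.

Let $\gamma$ be the parameter supplied by Lemma 4.5 at level $j_0$, and put $t=t_\gamma$. Since $2^{2H(1/4)}=16\cdot3^{-3/2}$,

$$
U_j\le2^{o(n)}R^{-\gamma}\Big(16\cdot3^{-3/2}(4/3)^{1/6}\,t^{3/4}\Big)^n .
$$

The expression in parentheses is less than $(1+\sqrt t)^2$. Indeed, $t^{3/4}/(1+\sqrt t)^2$ increases for $t<9$, so it is enough to check $t=3$. There the expression is below $7.37$, while $(1+\sqrt3)^2>7.46$. This proves (9).

Now mix the following two designs with equal probabilities.

1. Choose $T\subseteq[n]$ uniformly. Take $q=1+\tanh(\alpha/2)\chi_T$ if $1\le|T|\le r$, and $q=1$ otherwise.
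2. Choose an integer $j\in(r,n]$ uniformly. Let $A$ be the image of $A_j$ under a uniformly random permutation of the coordinates. Take $q$ proportional to $1+(e^\alpha-1)1_A$.

All these functions belong to $\mathcal Q(n,R)$. In the first design, $q$ depends on at most $r$ bits. In the second, it is a combination of a constant and at most $R-1$ subcube indicators.

The first design ensures $\lambda_S\ge2^{-n-1}\tanh^2(\alpha/2)$ for $|S|\le r$. These sets contribute at most $2^{n+1}\coth^2(\alpha/2)$ to $c$.

In the second design the normalizing constant is at most $e^\alpha$, so $|\hat q(S)|\ge(1-e^{-\alpha})|\hat1_A(S)|$ for nonempty $S$. For $|S|=j>r$, averaging over permutations gives

$$
\lambda_S\ge\frac{(1-e^{-\alpha})^2}{2n}\cdot\frac{W_j(1_{A_j})}{\binom nj}.
$$

Level $j$ thus contributes $O(n)\,2^{-n}U_j$ to $c$. Summing over $j$ and using (9) completes the proof. $\square$

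### Proof of Corollary 4.7:

Taking logarithms in Theorem 4.6 gives the limit. The two remaining statements follow from that theorem and (8). $\square$

### Proof of Proposition 4.8:

For the upper bound, use the random parity design of Section 5.2 with public probability $h/n$. Otherwise use $q=1$ and a constant key. Then $H(K\mid\omega)\le h$, and $\lambda_S\ge(h/n)2^{-n}\tanh^2(\alpha/2)$ for every $S$. This gives the stated bound.

The lower bound adapts the usual estimate of total influence by the logarithm of decision tree size (O'Donnell 2014). Let the input be uniform, let $Y$ be the output, and put $\mu_{y,\kappa}=P(K=\kappa\mid Y=y)$. Conditioning on the key gives

$$
q_y=\sum_\kappa\mu_{y,\kappa}\prod_i(1+\rho_{y,\kappa,i}\chi_i).
$$

Each summand is at most $e^\alpha$. Whenever $\mu_{y,\kappa}>0$, (2) and $v\le\log_2(1+v)$ on $[0,1]$ therefore give

$$
\sum_i|\rho_{y,\kappa,i}|\le\log_2(e^\alpha/\mu_{y,\kappa}).
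$$

Let $\partial_iq=(q|_{x_i=0}-q|_{x_i=1})/2$. By (3), $|\partial_iq_y|\le e^\alpha$. With expectations over uniform $x$,

$$
\sum_S|S|\,\hat q_y(S)^2=\sum_i\operatorname E(\partial_iq_y)^2
\le e^\alpha\sum_i\operatorname E|\partial_iq_y|
\le e^\alpha\sum_\kappa\mu_{y,\kappa}\sum_i|\rho_{y,\kappa,i}| .
$$

The output includes $\omega$, so $H(K\mid Y)\le h$. Averaging over $y$ yields

$$
\sum_S|S|\lambda_S\le e^\alpha\big(H(K\mid Y)+\alpha\log_2e\big)\le e^\alpha(h+2\alpha).
$$

Finally, $\sum_S\sqrt{|S|}\ge n^{-1/2}\sum_S|S|=2^{n-1}\sqrt n$. Observation 1 with $w_S=|S|$ gives the lower bound. $\square$
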